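# A short convergence proof for lower dimensional approximations of stochastic programs

Claude

*Autonomous unpublished manuscript*

Birge and Qi approximate the distribution in a two-stage stochastic program by a mixture of distributions on affine subspaces, one for each cell of a partition. Their main convergence theorem bounds the Wasserstein error by a width term $\epsilon$ and a tail term $\delta$. As printed, that theorem is false. We prove the bound at which their calculation arrives, $W_p^p\le\epsilon+\delta$, under the conditions that the calculation uses: widths and tails are measured from points of the subspaces, and $\delta$ bounds the tails of all cells together. Examples show that none of these corrections can be omitted. The proof takes a few lines and cites no theorem. It requires a finite $p$th moment, $p\ge1$, but no density. We also give short proofs of the accompanying results on convergence and derivatives.

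**Keywords:** Stochastic programming, approximation, Wasserstein distance, projection, derivative.

## 1. Introduction

We study the *two-stage stochastic linear program*

$$\min\{c^{\mathrm T}x+\Psi(x): Ax=b,\ x\ge0\},\qquad \Psi(x)=E\,\psi(Tx-\xi),\tag{1.1}$$

with *recourse function*

$$\psi(w)=\inf\{q^{\mathrm T}y: Wy=-w,\ y\ge0\}.\tag{1.2}$$

Here $x\in\mathbb R^n$, and $\xi$ is a random vector in $\mathbb R^l$ with distribution $P$. Norms are Euclidean. Our standing assumptions are that (1.2) is feasible for every $w$, that its dual is feasible, and that $E\|\xi\|<\infty$.

Every right-hand side of (1.2) then has an optimal basis. Let $B_1,\dots,B_N$ be the optimal bases and $\pi_1,\dots,\pi_N$ their dual solutions. Linear programming duality gives

$$\psi(-t)=\max_j\pi_j^{\mathrm T}t,\qquad \psi(-t)=\pi_j^{\mathrm T}t\quad\text{if }B_j^{-1}t\ge0.\tag{1.3}$$

Thus $\psi$ is convex and Lipschitz with constant $\Lambda=\max_j\|\pi_j\|$. When $P$ is replaced by an approximation $P^\nu$, we write $\Psi^\nu$ for the resulting function.

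If $P$ has a density, then $\Psi$ is differentiable [8], but a discrete $P^\nu$ usually destroys this property. Birge and Qi [1] therefore replace the atoms of a discrete distribution by continuous distributions on affine subspaces. We regard their Wasserstein bound for this scheme [1, theorem 4.4] as their main theorem. Their proof, the only earlier one we know, defines a measure on $\mathbb R^{2l}$ by iterated integrals over fibers. It computes the two marginals with the help of a change of variables, and then estimates the transport cost fiber by fiber.

Our proof rests on one observation: $P^\nu$ is the distribution of a piecewise projection of $\xi$. The fiber integrals, the change of variables and the density are then unnecessary. All the approximations also live on one probability space. Hence the results of Rachev [11], Römisch and Schultz [12] and Wang [13], used in [1] to draw conclusions from the bound, are not needed either.

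The underlying coupling is the one intended in [1], and coupling a random vector with its projection is standard in quantization; see Pollard [9] and Graf and Luschgy [6]. The closest statements we know are those of Canas and Rosasco [2, lemma 3.1] for closed sets and of Díaz et al. [4, proposition 22] for unions of orthogonal axes. These send each point to a nearest point of the whole set, whereas the cells in [1] are arbitrary. Our contribution is to show that the same device gives the whole theorem, and to correct its statement.

Section 2 proves the main theorem and treats convergence and differentiability of $\Psi^\nu$. Section 3, which is independent of it, covers the other two estimates in [1]. Section 4 gives counterexamples to the printed form of the main theorem.

## 2. Lower dimensional approximation

For $p\ge1$, the Wasserstein distance is defined by

$$W_p(P,P')^p=\inf E\|\zeta-\zeta'\|^p,$$

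where the infimum is over all pairs of random vectors with distributions $P$ and $P'$.

The following data depend on $\nu$, which we mostly suppress. For $i=1,\dots,K$, let $H_i$ be a matrix with $l$ rows and full column rank, let $\beta_i\in\mathbb R^l$, and let $L_i=\beta_i+\operatorname{range}H_i$. Put

$$\eta_i(z)=(H_i^{\mathrm T}H_i)^{-1}H_i^{\mathrm T}(z-\beta_i),\qquad R_i(z)=H_i\eta_i(z)+\beta_i,$$

so that $R_i(z)$ is the point of $L_i$ nearest to $z$. The approximation of [1] is

$$P^\nu(F)=\sum_{i=1}^Kp_i\,Q_i\{\eta: H_i\eta+\beta_i\in F\}\tag{2.1}$$

for Borel sets $F$. We use the following assumptions.

(i) $E\|\xi\|^p<\infty$, where $p\ge1$.

(ii) The data in (2.1) satisfy three conditions.

(a) The Borel sets $A_1,\dots,A_K$ partition $\mathbb R^l$.

(b) Each $A_i$ is the disjoint union of Borel sets $A_i^1$ and $A_i^2$. Writing $S_i(\eta)=\{z\in A_i^1:\eta_i(z)=\eta\}$ for the *slices* of $A_i^1$, we have

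$$\|z-(H_i\eta+\beta_i)\|^p\le\epsilon(\nu)\quad\text{for all $i$, $\eta$ and }z\in S_i(\eta),\tag{2.2}$$

$$\sum_{i=1}^K\int_{A_i^2}\|z-\beta_i\|^p\,P(dz)\le\delta(\nu).\tag{2.3}$$

(c) $p_i=P(A_i)$, and $Q_i$ is the distribution of $\eta_i(\xi)$ given $\xi\in A_i$. Terms with $p_i=0$ are omitted.

In [1], condition (c) is written in terms of the density of $P$.

**THEOREM 2.1**

Assume (i) and (ii), and define $\xi^\nu=R_i(\xi)$ when $\xi\in A_i$. Then $\xi^\nu$ has distribution $P^\nu$, and

$$W_p(P,P^\nu)^p\le E\|\xi-\xi^\nu\|^p\le\epsilon(\nu)+\delta(\nu).\tag{2.4}$$

Only the last inequality needs (b).

*Proof*

By (a) and (c), for every Borel set $F$,

$$\Pr(\xi^\nu\in F)=\sum_i\Pr\big(\xi\in A_i,\ H_i\eta_i(\xi)+\beta_i\in F\big)=P^\nu(F).$$

So $(\xi,\xi^\nu)$ is one of the pairs in the definition of $W_p$, which gives the first inequality.

If $\xi\in A_i^1$, then $\|\xi-\xi^\nu\|^p\le\epsilon(\nu)$ by (2.2) with $\eta=\eta_i(\xi)$. If $\xi\in A_i^2$, then $\|\xi-\xi^\nu\|^p\le\|\xi-\beta_i\|^p$, because $\beta_i\in L_i$ and $\xi^\nu$ is the nearest point of $L_i$. Take expectations and apply (2.3). □

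We now compare this with the statement printed in [1]. That statement assumes $p>1$ and a density. In place of (2.2) and (2.3), it has

$$(\operatorname{diam}S_i(\eta))^p\le\epsilon(\nu),\qquad \delta_i:=\int_{A_i^2}\|z\|^pP(dz)\le\delta(\nu)\qquad\text{for all }i,\eta,\tag{2.5}$$

with $\epsilon(\nu),\delta(\nu)\to0$. It concludes that $W_p\le\epsilon(\nu)+\delta(\nu)$. Theorem 2.1 makes four corrections, each already implicit in the calculation (4.5) of [1].

(1) *The exponent.* That calculation bounds $W_p^p$. If the right-hand sides of (2.2) and (2.3) are instead written as $\epsilon^p$ and $\delta^p$, then (2.4) gives the printed form, $W_p\le(\epsilon^p+\delta^p)^{1/p}\le\epsilon+\delta$.

(2) *The position of the subspaces.* The calculation uses (2.2). This follows from the diameter bound in (2.5) when $L_i$ meets each nonempty slice of $A_i^1$, since the meeting point must be $H_i\eta+\beta_i$. The printed assumptions do not say where $L_i$ lies.

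(3) *The sum of the tails.* The calculation charges $p_i\delta(\nu)$ to cell $i$, so $\delta(\nu)$ must bound the total.

(4) *The center of the tails.* The calculation integrates $\|z-\beta_i\|^p$ rather than $\|z\|^p$.

Section 4 shows that the statement fails if any one correction is omitted.

Theorem 2.1 also gives a bound under the unaltered conditions (2.5). Let $\rho\in[0,\infty]$ be the supremum of $\operatorname{dist}(H_i\eta+\beta_i,S_i(\eta))$ over all nonempty slices. Bound the left side of (2.2) by the triangle inequality, and that of (2.3) by Minkowski's inequality. This gives

$$W_p(P,P^\nu)^p\le\big(\epsilon(\nu)^{1/p}+\rho\big)^p+\sum_i\big(\delta_i^{1/p}+\|\beta_i\|\,P(A_i^2)^{1/p}\big)^p.$$

Convergence of distributions, values and subgradients can be read off from the middle term of (2.4).

**COROLLARY 2.2**

Under (i) and (ii),

$$\sup_x|\Psi^\nu(x)-\Psi(x)|\le\Lambda\,(\epsilon(\nu)+\delta(\nu))^{1/p}.\tag{2.6}$$

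If also $\epsilon(\nu)+\delta(\nu)\to0$, then $P^\nu\to P$ weakly and the $p$th absolute moments converge. In that case every cluster point of a sequence $g^\nu\in\partial\Psi^\nu(x)$ lies in $\partial\Psi(x)$.

*Proof*

We have $|\Psi^\nu(x)-\Psi(x)|\le\Lambda E\|\xi-\xi^\nu\|$, so (2.6) follows from (2.4) and Jensen's inequality. If $\epsilon(\nu)+\delta(\nu)\to0$, then $\xi^\nu\to\xi$ in $L^p$. This implies convergence in distribution and convergence of the $L^p$ norms. For the last claim, pass to the limit along a subsequence in $\Psi^\nu(x')\ge\Psi^\nu(x)+(g^\nu)^{\mathrm T}(x'-x)$. □

The same random vector gives the differentiability result [1, theorem 4.5]. As in [1], the reason is that degeneracy has probability zero. Heitsch, Leövey and Römisch [7] obtain smoothness from a related geometric condition. We do not need the $H_i$ to be equal, or any condition on the $\beta_i$.

**THEOREM 2.3**

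Assume (i), (ii)(a) and (ii)(c). Suppose that $P$ has a density and that no matrix $B_j^{-1}H_i$ has a zero row. Then $\Psi^\nu$ is differentiable on $\mathbb R^n$.

*Proof*

Fix $x$, and let $s^{\mathrm T}$ be a row of some $B_j^{-1}$. Since $s^{\mathrm T}H_i\ne0$ and $R_i$ maps onto $L_i$, the affine function $z\mapsto s^{\mathrm T}(R_i(z)-Tx)$ is not constant. Its zero set is a hyperplane, which has $P$-measure zero.

There are finitely many $s$ and $i$. So, almost surely, an optimal basis for the right-hand side $\xi^\nu-Tx$ satisfies $B_j^{-1}(\xi^\nu-Tx)>0$ in every component. These strict inequalities persist near $x$. By (1.3), the function $x'\mapsto\psi(Tx'-\xi^\nu)$ is therefore almost surely affine near $x$. Its difference quotients are bounded by $\Lambda\|T\|$, so its expectation $\Psi^\nu$ is differentiable at $x$ by dominated convergence. □

## 3. Truncation and probability approximations

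The *truncation* of $P$ to a Borel set $\Xi^\nu$ is $P^\nu(F)=P(F\cap\Xi^\nu)/P(\Xi^\nu)$, where $\delta^\nu=1-P(\Xi^\nu)<1$. The proof of [1, theorem 3.1] represents a subgradient of $\Psi^\nu$ as the integral of a selection of subgradients. A convex combination avoids that representation.

**THEOREM 3.1**

Let $P^\nu$ be this truncation. Suppose that the one-sided partial derivatives of $x'\mapsto\psi(Tx'-\xi)$ at $x$ are almost surely at most $\Delta$ in absolute value. Then each $g^\nu\in\partial\Psi^\nu(x)$ is within $2\sqrt n\,\Delta\delta^\nu$ of some $g\in\partial\Psi(x)$.

*Proof*

We may assume $\delta^\nu>0$. Write $\Psi=(1-\delta^\nu)\Psi^\nu+\delta^\nu\bar\Psi$, where $\bar\Psi$ is the expected recourse given $\xi\notin\Xi^\nu$. This function is finite and convex, so we may choose $\bar g\in\partial\bar\Psi(x)$. Adding the subgradient inequalities shows that

$$g=(1-\delta^\nu)g^\nu+\delta^\nu\bar g\in\partial\Psi(x).$$

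Let $h\downarrow0$ in $\pm g_i^\nu\le(\Psi^\nu(x\pm he_i)-\Psi^\nu(x))/h$. Dominated convergence gives $|g_i^\nu|\le\Delta$, and likewise $|\bar g_i|\le\Delta$. Hence $\|g-g^\nu\|=\delta^\nu\|\bar g-g^\nu\|\le2\sqrt n\,\Delta\delta^\nu$. □

In [1], $\Delta$ bounds the partial derivatives, where they exist, on a set $D$. This implies our hypothesis at interior points of $D$, and at all points of $D$ when $P$ has a density.

The remaining estimate, [1, theorem 2.2], concerns the probability $\alpha_j$ that $B_j$ is optimal. This event is described by $l$ linear inequalities in $\xi$. Let $a_j$ be the sum of their probabilities of violation, and $b_j$ the sum over unordered pairs of their probabilities of joint violation. The bounds below are classical; see Dawson and Sankoff [3] and Prékopa [10]. We include the known proof by polynomials [5] for completeness.

**PROPOSITION 3.2**

For every integer $\kappa\ge1$,

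$$1-a_j+\frac{2b_j}{l}\le\alpha_j\le1-\frac{2a_j}{\kappa+1}+\frac{2b_j}{\kappa(\kappa+1)}.$$

*Proof*

Let $X\in\{0,\dots,l\}$ count the violated inequalities, so that $EX=a_j$ and $E[X(X-1)]=2b_j$. Then

$$\frac{(X-1)(X-l)}{l}\le\mathbf 1_{\{X=0\}}\le\frac{(X-\kappa)(X-\kappa-1)}{\kappa(\kappa+1)}.$$

Indeed, all three terms equal 1 at $X=0$. Otherwise the left term is nonpositive and the right term is nonnegative. Take expectations. □

For $a_j>0$, choose $\kappa=c_j=1+\lfloor2b_j/a_j\rfloor$ and write $\alpha_j$ as a convex combination of the two bounds. This gives formula (2.4) of [1], in which the factor $l+c_j(c_j+1)$ should read $c_j(c_j+1)-l$.

## 4. Examples

The four examples correspond to corrections (1)–(4) of section 2. Each satisfies all the printed assumptions of [1, theorem 4.4]. Each also shows that the other three corrections do not suffice.

Throughout, $l=2$, $p>1$, $\nu\ge2$ and $H_i=(1,0)^{\mathrm T}$. The $L_i$ are thus horizontal lines, and we take $\beta_i$ on the vertical axis. Let $U=[0,1)^2$. The part of the plane not assigned to a cell below has probability zero and is added to $A_1^2$.

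(1) *The exponent.* Let $P$ be uniform on $U$. Take $A_i^1=[0,1)\times[(i-1)/\nu,i/\nu)$ for $i=1,\dots,\nu$, and let $L_i$ be the midline of this strip. Conditions (2.2), (2.3) and (2.5) hold with $\epsilon(\nu)=\nu^{-p}$ and $\delta(\nu)=0$. Since $P^\nu$ is concentrated on the lines,

$$W_p(P,P^\nu)^p\ge E\operatorname{dist}\Big(\xi,\bigcup_iL_i\Big)^p=\frac{(2\nu)^{-p}}{p+1}.$$

Here the first inequality in (2.4) is an equality. The distance $W_p$ has order $1/\nu$, so it exceeds $\epsilon(\nu)+\delta(\nu)$ for large $\nu$. For $p=2$ this happens for all $\nu\ge4$.

(2) *The position of the subspaces.* Keep these strips, but set every $\beta_i=0$. Conditions (2.3) and (2.5) hold with the same $\epsilon(\nu)$ and $\delta(\nu)$. Now $P^\nu$ is concentrated on the horizontal axis, so $W_p(P,P^\nu)^p\ge1/(p+1)$ for all $\nu$.

(3) *The sum of the tails.* Keep the cells and $\beta_i=0$, but take $A_i^1=\emptyset$ and $A_i^2=A_i$. Conditions (2.2) and (2.5) hold with $\epsilon(\nu)=0$ and $\delta(\nu)=2^{p/2}/\nu$, and each tail is centered at $\beta_i$. Again $W_p(P,P^\nu)^p\ge1/(p+1)$.

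(4) *The center of the tails.* Let $P$ be uniform on $U\cup U'$, where $U'=U+(0,2)^{\mathrm T}$. Cut both squares into horizontal strips of height $\nu^{-2}$, with midlines $L_i$. Remove the corner $C=[0,1/\nu)^2$, and let the $A_i^1$ be what remains of the strips. Put $C$ in the set $A_i^2$ belonging to the top strip of $U'$.

Both (2.2) and the diameter bound in (2.5) hold with $\epsilon(\nu)=\nu^{-2p}$. Also,

$$\sum_i\int_{A_i^2}\|z\|^pP(dz)\le\delta(\nu):=2^{p/2}\nu^{-p-2}.$$

However, $P^\nu(U')-P(U')=P(C)=\nu^{-2}/2$. Every coupling must move at least this much mass from $U$ to $U'$, a distance of at least 1. Therefore $W_p(P,P^\nu)^p\ge\nu^{-2}/2$, while $\epsilon(\nu)+\delta(\nu)=o(\nu^{-2})$.

## 5. Conclusions

The lower dimensional approximation of Birge and Qi is the distribution obtained by projecting $\xi$ onto the subspace assigned to its cell. With the width and tail conditions stated as in (2.2) and (2.3), the bound $W_p^p\le\epsilon+\delta$ follows by averaging two pointwise estimates. The same representation gives convergence of values and subgradients as $\epsilon+\delta\to0$. It also gives differentiability when $P$ has a density and no $B_j^{-1}H_i$ has a zero row.
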